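# The Price of Local Privacy in Graph Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graph Federated Learning (GFL), each client is a node whose loss depends on the hidden representations of its neighbors. If the server is not trusted, these representations must be privatized separately and then combined inside a nonlinear loss. We characterize the resulting cost for cross-entropy training with a linear aggregator. For every graph and privacy level $\varepsilon$, one explicit function of the aggregation weights bounds the minimax squared gradient norm from both sides. Under the Polyak–Łojasiewicz condition, the bounds agree up to a constant rescaling of the representations and factors polynomial in the model parameters and $\log N$, where $N$ is the number of clients. For sum aggregation this gives the exact exponent of $N$ and a sharp critical degree of order $\log N$, beyond which no protocol has a polynomial rate. For normalized aggregation with representations of radius $B$ and $\varepsilon\ge1$, the worst-case rate is $N^{-\Theta(\min\{1,e^{2\varepsilon/3}/B\})}$, and intermediate degrees are the hardest. Our algorithm uses at most one message per client and also handles non-convex encoders. Our lower bound allows unlimited interaction and approximate privacy.

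## 1 Introduction

Graph Federated Learning, introduced by Wu et al. [1], treats the clients of a federated system as the nodes of a graph. The prediction at a node combines hidden representations computed by its neighbors, so no client can evaluate its loss alone. Wu et al. call this the data sharing conflict, and they address it by exchanging representations through a server. They note that an untrusted server might recover raw data from these messages, experiment with Gaussian noise, and leave a theory of differential privacy for GFL open.

The difficulty is that the noise enters inside the loss. In ordinary federated learning, a client privatizes a finished gradient and the noise averages out. In GFL, each gradient must be assembled from separately privatized pieces. Plugging in noisy representations changes the objective, and existing convergence bounds retain a noise term that further training does not remove [4, 5]. These bounds do not say whether the term is a defect of the algorithms or of the problem.

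This leads to our question: **how accurately can a graph model be trained when the clients trust nobody, and how does the answer depend on the graph?**

**Contributions.** We answer this question for models consisting of a smooth encoder, a public linear aggregator and the cross-entropy loss. This is the form of the APPNP model [2] trained in [1].

- **A characterization for every graph.** We bound the minimax risk from above and below by the same explicit function $\mathcal E$ of the aggregation weights (Corollary 4.3).
- **An algorithm.** In `GFL-Phase`, clients release private complex phases of their representations, and the server multiplies them (Theorem 4.1).
- **A lower bound for all protocols.** It holds for fully interactive $(\varepsilon,1/N)$-private protocols, even when only one output bias is trained (Theorem 4.2).
- **A sharp critical degree.** With sum aggregation, polynomial convergence ends at degree $\log N/\log(1+\sigma^2)$, where $\sigma-\arctan\sigma=\pi/(e^\varepsilon-1)$ (Corollary 5.1).
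- **A critical privacy level.** With normalized aggregation, the graph stops affecting the exponent of $N$ at $\varepsilon=\frac32\log B+O(1)$. Below this level, the rate is not monotone in the degree (Corollary 5.2).

## 2 Related Works

**Private Learning on Graphs.** Sajadmanesh and Gatica-Perez [3] study a public graph with locally private features and labels, which is also our setting. They bound the error of the first aggregation layer. Guo et al. [4] analyze federated training with Gaussian noise on embeddings, and their stationarity bound contains the noise variance as an additive term. A similar term appears in vertical federated learning [5]. Work on node privacy with a trusted curator [6], or with private edges [7], concerns different models. We know of no earlier minimax characterization of locally private GFL.

**Separately Privatized Inputs.** It is known that a product of per-party factors can appear when inputs are privatized separately. Kairouz, Oh and Viswanath [8] find the optimal accuracy for the XOR of private bits, which decays exponentially in the number of parties. Amorino and Gloter [9] obtain an effective sample size $n\prod_j\varepsilon_j^2$ for estimation problems with a fixed number of components. Auddy, Cai and Chakraborty [10] treat linear regression with two servers. These are the closest results to ours. In GFL the number of parties grows with $N$, so the exact base of the exponential matters. Neighborhoods also overlap, and a neighbor of small weight should contribute only part of a factor.

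**Techniques.** Products of independent noisy messages [11] and inversion of the noise operator [12] have been used to remove bias when one client holds an entire example. Our phase randomizer is built on two-dimensional PrivUnit [13], which is optimal for mean estimation [14]. The scale $e^{-2\varepsilon/3}$ is familiar from the staircase mechanism [15]. Our lower bound combines the factorization of interactive transcripts, used for example in [16], with oscillating perturbations of the kind used in deconvolution [17].

**Notations.** We write $[N]=\{1,\dots,N\}$ with $N\ge3$, $\mathrm i=\sqrt{-1}$ and $\operatorname{sinc}x=\sin x/x$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For complex $Z$, $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. There are at most $c$ classes, where $c\ge2$, and $\Gamma$ is the bound on model parameters in §4.1. We write $X\lesssim Y$ if
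$$X\le C(\Gamma\log N)^{C'}Y,$$
where $C'$ depends only on $c$, and $C$ only on $c$ and $\varepsilon$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

## 3 Locally Private Graph Federated Learning

### 3.1 Preliminaries

**Protocols.** Client $j$ holds a record $\xi_j=(x_j,y_j)$. A protocol has any finite number of rounds. A client's message may depend on its record, its own randomness and all earlier messages. The server sees the whole transcript $\Pi$, which includes the output $\widehat W$. As usual, messages have densities with respect to reference measures that do not depend on the records. The transcript density therefore factors:
$$p(\Pi\mid\xi)=p_0(\Pi)\prod_{j=1}^Np_j(\Pi,\xi_j).\tag{1}$$

**Local Privacy.** A protocol is $(\varepsilon,\delta)$-locally differentially private (LDP) if
$$\mathbb P_\xi(\Pi\in E)\le e^\varepsilon\,\mathbb P_{\xi'}(\Pi\in E)+\delta$$
for all events $E$ and all data sets $\xi,\xi'$ that differ in one record. When $\delta=0$ we say $\varepsilon$-LDP. Throughout, $\sigma>0$ is the unique solution of
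$$\sigma-\arctan\sigma=\frac{\pi}{e^\varepsilon-1},\qquad\text{and}\qquad a=\arctan\sigma,\quad\lambda=\cos a=(1+\sigma^2)^{-1/2}.\tag{2}$$

**One-Bit Randomizer.** We use a standard mechanism (cf. [18]). Given $v\in[-b,b]^n$, pick a uniform coordinate $l$ and release $\pm nb\coth(\varepsilon/2)\,e_l$. The sign is positive with probability $\frac12(1+\tanh(\varepsilon/2)v_l/b)$. This is $\varepsilon$-LDP and unbiased. Complex arrays are treated as real vectors.

### 3.2 Problem Formulation

The graph is represented by a public nonnegative aggregation matrix $A\in\mathbb R^{N\times N}$ with row sums $r_k$. Given a public encoder $\Psi$ with parameter $W\in\mathbb R^d$, set
$$z_k=\sum_jA_{kj}\Psi(x_j;W),\qquad F_0(W)=\frac1N\sum_k\ell(y_k,z_k),\qquad F(W)=F_0(W)+\frac\nu2\|W\|^2.$$
Here $\ell(y,z)=\log\sum_le^{z_l}-z_y$, and the weight decay $\nu\ge0$ is optional. As in [1], we measure accuracy by $\mathbb E\|\nabla F(\widehat W)\|^2$.

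Row and column sums of $A$ are at most $\rho$. All representations lie within $\ell_\infty$-distance $B$ of a public center $h_0(W)$. We write $h_j=\Psi(x_j;W)-h_0(W)$, and $J_j$ for the Jacobian of $\Psi(x_j;\cdot)$ at $W$.

The graph enters our results through
$$V_k(b)=\prod_{j=1}^N\Big(1+\sigma^2\min\{1,\,b^2A_{kj}^2\}\Big).\tag{3}$$
Let $V_{(1)}(b)\ge\dots\ge V_{(N)}(b)$ be these numbers in decreasing order, with ties broken by index. Define
$$\boxed{\ \mathcal E(b)=\sup_{t\ge0}\ \max_{n\in[N]}\ e^{-2t}\,\frac{n}{N^2}\,\min\{n,\ V_{(n)}(bt)\}.\ }\tag{4}$$
Taking $t=0$ and $n=N$ gives $\mathcal E(b)\ge1/N$. Clearly $\mathcal E(b)\le1$.

### 3.3 Phase Sharing

A Fourier mode of the aggregate factors over the clients:
$$e^{\mathrm i\langle\omega,\sum_lA_{kl}h_l\rangle}=\prod_le^{\mathrm i\theta_l},\qquad\theta_l=A_{kl}\langle\omega,h_l\rangle,\qquad|\theta_l|\le u_l:=\|\omega\|_1BA_{kl}.\tag{5}$$
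Independent unbiased estimates of the factors therefore give an unbiased estimate of the mode.

A client with phase $\theta$ and public bound $u\ge|\theta|$, $u>0$, proceeds as follows. It sets $v=u$ if $6u^2<1$, and $v=1$ otherwise. With probability $p=a/\sigma$, it draws $\phi\in(-\pi,\pi]$ uniformly from the arc of half-width $a$ centered at $\theta/v$. Otherwise it draws $\phi$ uniformly from the circle. It releases
$$Z=\frac{e^{\mathrm iv\phi}-(1-p)\operatorname{sinc}(\pi v)}{p\operatorname{sinc}(av)}.$$

**Lemma 3.1.** *This randomizer is $\varepsilon$-LDP, and*
$$\mathbb EZ=e^{\mathrm i\theta},\qquad\operatorname{Var}Z\le\sigma^2\min\{1,6u^2\},\qquad|Z-1|\le17u/\lambda.$$

*Proof.* See Appendix B.1. ∎

### 3.4 Gradient Estimation

Let $\mathbb B=\{\omega\in\mathbb R^c:\|\omega\|_1\le\log N\}$ and $R=\rho B+\sqrt{2\log N}$.

**Lemma 3.2.** *For every $z^0\in\mathbb R^c$ and label $y$, there is $\hat g:\mathbb R^c\to\mathbb C^c$ with $\|\hat g(\omega)\|_\infty\le3R^ce^{-\|\omega\|_1}$ such that*
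$$\Big\|\nabla_z\ell(y,z^0+\zeta)-\int_{\mathbb B}\hat g(\omega)e^{\mathrm i\langle\omega,\zeta\rangle}d\omega\Big\|\lesssim\frac1N\qquad\text{whenever }\|\zeta\|_\infty\le\rho B.$$

*Proof.* See Appendix B.2. ∎

Write $\hat g_k$ for this function when $z^0=r_kh_0(W)$ and $y=y_k$. Set
$$\kappa=(1+6\sigma^2)\rho B^2\log^2N,\qquad m=6\kappa\rho.$$
A *task* $\tau$ is drawn independently of the data and of $W$:

- Draw a node $k$ uniformly, a neighbor $j$ with probability $A_{kj}/r_k$, and $\omega$ uniformly from $\mathbb B$.
- Invite each $l\notin\{j,k\}$ independently with probability $p_l=\min\{1,\kappa A_{kl}\}$.

Put $t=\|\omega\|_1$. Node $k$ is *muted* if $V_k(3Bt)$ exceeds its rank in the decreasing order. The task is *void* if $k$ is muted or more than $m$ clients are invited. A void task has participant set $S(\tau)=\emptyset$ and output $\widehat G=0$.

Otherwise $S(\tau)$ consists of $j$, $k$ and the invited clients, and the task is executed at $W$ as follows. Each invited client releases $Z_l$ by phase sharing with $(\theta_l,u_l)$. Using the one-bit randomizer, client $j$ releases $J_j^\top e^{\mathrm i\theta_j}$ and client $k$ releases $\hat g_k(\omega)e^{\mathrm i\theta_k}$. Let $Y$ be the product of these two messages. If $j=k$, that client instead privatizes $J_k^\top\hat g_k(\omega)e^{\mathrm i\theta_k}$ as one message $Y$. The public bounds on $J_j$ and $\hat g_k$ give $\|Y\|\lesssim e^{-t}$. The server forms
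$$\widehat G=r_k\operatorname{vol}(\mathbb B)\operatorname{Re}\Big[Y\prod_{l\text{ invited}}\Big(1+\frac{Z_l-1}{p_l}\Big)\Big].\tag{6}$$

### 3.5 Training Procedure

Splitting a client's privacy budget would increase $\sigma$ and could change the exponent of $N$. We therefore let each client speak only once, and correct for collisions between tasks by reweighting.

Let $q(\tau)$ be the probability that the participant set of an independent task meets $S(\tau)$. It depends only on public quantities. Set
$$\bar q=(m+2)(1+\rho^2+\kappa\rho)/N,\qquad T=\lfloor1/\bar q\rfloor.$$
`GFL-Phase` starts from $W_0=0$ and repeats the following for $s=0,\dots,T-1$.

1. **Scheduling.** Draw a fresh task $\tau_s$. Set $w_s=(1-q(\tau_s))^{-s}$ if $S(\tau_s)$ is disjoint from all of $S(\tau_0),\dots,S(\tau_{s-1})$. Otherwise set $w_s=0$.
2. **Broadcasting.** Round $W_s$ to a nearest point $\widetilde W_s\in N^{-1}\mathbb Z^d$ and announce it.
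3. **Sharing.** If $w_s>0$, execute $\tau_s$ at $\widetilde W_s$ to obtain $\widehat G_s$. Otherwise set $\widehat G_s=0$.
4. **Updating.** Set $W_{s+1}=W_s-\eta(w_s\widehat G_s+\nu W_s)$.

**Privacy.** The schedule is independent of the data, and executed tasks have disjoint participant sets. Each client runs at most one $\varepsilon$-LDP randomizer, so the whole protocol is $\varepsilon$-LDP.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix $\rho,B\ge1$ and $\Gamma\ge(1+\rho+B)^2$.

**Assumption 1 (Aggregator).** Row sums of $A$ lie in $[1/\rho,\rho]$, and column sums are at most $\rho$.

**Assumption 2 (Encoder).** For all $x$ and $W$, $\|\Psi(x;W)-h_0(W)\|_\infty\le B$ and the Jacobian of $\Psi(x;\cdot)$ has norm at most $\Gamma$. Also $d,\nu\le\Gamma$.

**Assumption 3 (Smoothness).** For every data set, $\nabla F$ is $\Gamma$-Lipschitz and $F(0)\le\Gamma$.

**Assumption 4 (Polyak–Łojasiewicz, used only where stated).** For every data set, $F-\inf F\le\Gamma\|\nabla F\|^2$.

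**Interpretation of Assumptions.** (i) Assumption 1 imposes no sparsity or connectivity. Every doubly stochastic matrix satisfies it with $\rho=1$. (ii) The radius $B$ is the usual clipping level. A shared output bias can be absorbed in $h_0$ and need not be bounded. (iii) Assumption 4 includes strongly convex objectives. (iv) The hidden factors are $N^{o(1)}$ whenever $\Gamma=N^{o(1)}$.

### 4.2 Convergence Analysis

**Theorem 4.1.** *Under Assumptions 1–3, for every $\varepsilon>0$ and every data set, `GFL-Phase` with a suitable public learning rate and output rule satisfies*
$$\mathbb E\|\nabla F(\widehat W)\|^2\lesssim\sqrt{\mathcal E(3B)}.$$
*If Assumption 4 also holds, the bound improves to $\mathcal E(3B)$.*

*Proof.* See Appendix A.2. ∎

Let $\gamma=e^{-\varepsilon/3}/(60\sigma)$. Appendix A.1 shows that $\gamma\le1/60$ always, and that $\gamma\ge1/360$ for $\varepsilon\ge1$.

**Theorem 4.2.** *Let $A$ satisfy Assumption 1. The two-class model with $x\in[-B,B]$, $\Psi(x;w)=(x+w,0)$ and $\nu=1$ satisfies Assumptions 2–4. For every $\varepsilon>0$ and every $(\varepsilon,1/N)$-LDP protocol for this model, some data set satisfies*
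$$\mathbb E|F'(\widehat w)|^2\gtrsim\mathcal E(\gamma B).$$

*Proof.* See Appendix A.3. ∎

Fix $A$, $\varepsilon$ and $\delta\in[0,1/N]$. Define the minimax risk
$$\mathcal R=\sup_{\text{model}}\ \inf_{(\varepsilon,\delta)\text{-LDP protocol}}\ \sup_{\text{data}}\ \mathbb E\|\nabla F(\widehat W)\|^2,$$
where models satisfy Assumptions 2–3. Define $\mathcal R_{\rm PL}$ in the same way under Assumptions 2–4. The two theorems give the following.

**Corollary 4.3.** *For every $A$ satisfying Assumption 1,*
$$\mathcal E(\gamma B)\lesssim\mathcal R_{\rm PL}\lesssim\mathcal E(3B),\qquad\mathcal E(\gamma B)\lesssim\mathcal R\lesssim\sqrt{\mathcal E(3B)}.$$

**Remark 1.** The factor multiplying $e^{-2t}$ in (4) is at most 1. Rescaling $t$ therefore gives $\mathcal E(b/K)\ge\mathcal E(b)^K$ for $K\ge1$. So Corollary 4.3 determines the exponent of $N$ within a constant factor on every graph, including for non-convex objectives. The constant is absolute for $\varepsilon\ge1$.

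**Remark 2.** Formula (4) has a direct reading. The loss has amplitude about $e^{-t}$ at frequency $t$, and measuring that frequency at node $k$ costs variance about $V_k(Bt)$. For a set of $n$ expensive nodes, one can ignore them, at squared bias $n^2/N^2$, or measure them, at variance about $nV_{(n)}/N^2$. The lower bound shows that interaction offers nothing substantially better.

## 5 Rates for Standard Aggregators

### 5.1 Sum Aggregation

**Corollary 5.1.** *Let $A$ be an adjacency matrix with self-loops, with row sums $D_{(1)}\ge\dots\ge D_{(N)}$ and $\rho=D_{(1)}$. For every $\varepsilon>0$,*
$$\mathcal R_{\rm PL}\approx\max_{n\in[N]}\frac n{N^2}\min\big\{n,\ (1+\sigma^2)^{D_{(n)}}\big\}.$$
*In particular, if every row sum equals $D$, then*
$$\mathcal R_{\rm PL}\approx N^{-\max\{0,\,1-D/D^*\}},\qquad D^*=\frac{\log N}{\log(1+\sigma^2)}.$$
*In both cases $\mathcal R_{\rm PL}\le\mathcal R\lesssim\sqrt{\mathcal R_{\rm PL}}$.*

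*Proof.* See Appendix A.4. ∎

Thus $D^*$ is also the exact threshold for polynomial convergence with non-convex encoders. It is about $0.42\log N$ at $\varepsilon=1$, and about $3.3\log N$ at $\varepsilon=4$. When $\Gamma=N^{o(1)}$, a fraction $N^{-o(1)}$ of nodes above this degree rules out every polynomial rate, even if the average degree is bounded.

### 5.2 Normalized Aggregation and APPNP

Call a graph $D$-regular if every closed neighborhood has $D$ nodes, and let $P$ average over closed neighborhoods. On such a graph, APPNP uses $A=\sum_{i=0}^M\alpha_iP^i$, where the $\alpha_i$ are fixed probability weights with $\alpha_1>0$. Mean aggregation is the case $\alpha_1=1$.

**Corollary 5.2.** *Fix $\varepsilon\ge1$, $B$ and $\Gamma$, and let $N$ be large.*

1. *For every doubly stochastic $A$,* $\ \mathcal R_{\rm PL}\lesssim N^{-\min\{1,\ e^{2\varepsilon/3}/(54B)\}}$.
2. *For APPNP on every $\lceil D^*\rceil$-regular graph,* $\ \mathcal R_{\rm PL}\gtrsim N^{-\min\{1,\ Ce^{2\varepsilon/3}/(\alpha_1B)\}}$, *where $C$ is absolute.*
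3. *For APPNP on every $D$-regular graph with $D^M=o(\log N)$ or $D\ge\frac94\sigma^2B^2\log N$,* $\ \mathcal R_{\rm PL}=N^{-1+o(1)}$.

*Proof.* See Appendix A.4. ∎

For $\varepsilon\ge\frac32\log(54B)$, every doubly stochastic aggregator has the same exponent as the graph-free problem $A=I$. Once $\varepsilon\ge1$ is a sufficiently large constant below $\frac32\log(\alpha_1B)$, graphs of logarithmic degree are polynomially harder than both sparser and denser ones. This contrasts with the non-private bound of [1], which improves with connectivity.

## 6 Conclusion

We have characterized the cost of the data sharing conflict under local privacy. On some graphs it leaves the exponent of $N$ unchanged, and on others it rules out every polynomial rate. Formula (4) distinguishes these cases, and one message per client suffices to attain it in the sense of Corollary 4.3.

Some gaps remain. Without Assumption 4, our bounds differ by a square root. For normalized aggregation below the critical privacy level, the exponent is determined only up to a constant, which grows as $\varepsilon\to0$. The polynomial factors in $\Gamma\log N$ are not optimized, and their degree grows with the number of classes. The algorithm requires a linear aggregator. The lower bound does not apply to secure aggregation or to channels hidden from the server.

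## A Proofs of Main Results

### A.1 Basic Facts

We use the Chernoff, McDiarmid, Efron–Stein and Pinsker inequalities [19]. We also use Bernstein's inequality: a polynomial $Q$ of degree at most $m$ satisfies $|Q'(0)|\le(m/b)\max_{[-b,b]}|Q|$. By [20, 3.981.1],
$$g(z):=\frac1{1+e^{-z}}-\frac12=\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega.\tag{7}$$

The quantity $\sigma-\arctan\sigma=\int_0^\sigma\frac{x^2}{1+x^2}dx$ lies between $\frac{\sigma^3}{3(1+\sigma^2)}$ and $\frac{\sigma^3}3$. For $\varepsilon\ge1$, equation (2) also gives $\sigma\le\frac\pi2+\frac\pi{e-1}<3.4$. Hence
$$\sigma\ge e^{-\varepsilon/3}\quad(\varepsilon>0),\qquad\sigma\le6e^{-\varepsilon/3}\quad(\varepsilon\ge1).\tag{8}$$

### A.2 Proof of Theorem 4.1

Write $\mathcal E=\mathcal E(3B)$. For a task executed at $W$, let $G_\tau(W)=\mathbb E[\widehat G\mid\tau]$ and $\bar G(W)=\mathbb E\widehat G$. We need two technical lemmas.

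**Lemma A.1.** *Uniformly in $W$ and the data:*

1. $\mathbb E\|\widehat G\|^2\lesssim N\mathcal E$.
2. $\|\bar G(W)-\nabla F_0(W)\|^2\lesssim\mathcal E$.
3. *For every task, $\|G_\tau(W)\|\lesssim1$ and $q(\tau)\le\bar q$. For every outcome, $\log(1+\|\widehat G\|)\lesssim1$.*

*Proof.* See Appendix B.3. ∎

**Lemma A.2.** *Suppose $\bar q\le1/2$ and $\eta\le1/\Gamma$. Let $\mathcal F_s$ be the history before step $s<T$. Then $w_s\le4$ and*
$$\mathbb E\big\|\mathbb E[w_s\widehat G_s\mid\mathcal F_s]-\bar G(\widetilde W_s)\big\|^2\lesssim1/N.$$

*Proof.* See Appendix B.4. ∎

**Main proof of Theorem 4.1.** Smoothness gives $\|\nabla F\|^2\le2\Gamma(F-\inf F)$. If $\bar q>1/2$, or if the learning rate chosen below exceeds $1/\Gamma$, then $N\lesssim1$. In that case we output $W_0$, which satisfies $\|\nabla F(0)\|^2\le2\Gamma^2\lesssim1/N$. Otherwise $T\approx N$.

Write the conditional mean of the update direction as $\nabla F(W_s)+b_s$. The map $\nabla F_0$ is $2\Gamma$-Lipschitz and $\|W_s-\widetilde W_s\|\le\sqrt d/N$. The two lemmas thus give $\mathbb E\|b_s\|^2\lesssim\mathcal E$. They also bound the conditional variance of the direction by some $v\lesssim N\mathcal E$. Since $\eta\Gamma\le1$,
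$$\begin{aligned}\mathbb E[F(W_{s+1})\mid\mathcal F_s]&\le F(W_s)-\eta\langle\nabla F(W_s),\nabla F(W_s)+b_s\rangle+\tfrac\eta2\|\nabla F(W_s)+b_s\|^2+\tfrac{\Gamma\eta^2}2v\\&=F(W_s)-\tfrac\eta2\|\nabla F(W_s)\|^2+\tfrac\eta2\|b_s\|^2+\tfrac{\Gamma\eta^2}2v.\end{aligned}\tag{9}$$

For the first claim, take $\eta=1/(\Gamma N\sqrt{\mathcal E})$ and output a uniformly random $W_s$ with $s<T$. Summing (9) and using $F\ge0$ gives
$$\mathbb E\|\nabla F(\widehat W)\|^2\lesssim\frac1{\eta N}+\mathcal E+\eta N\mathcal E\lesssim\sqrt{\mathcal E}.$$

Under Assumption 4, take $\eta=2\Gamma\log N/T$ and output $W_T$. In (9), the expected optimality gap now contracts by the factor $1-\eta/(2\Gamma)$. Unrolling gives
$$\mathbb EF(W_T)-\inf F\lesssim\frac1N+\mathcal E+\eta N\mathcal E\lesssim\mathcal E.$$
Smoothness converts this to the stated gradient bound. ∎

### A.3 Proof of Theorem 4.2

A *tilt* of a law $\mu$ is a law whose density with respect to $\mu$ takes values in $[b,e^\varepsilon b]$ for some $b>0$. We need two further lemmas.

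**Lemma A.3.** *Run an $(\varepsilon,\delta)$-LDP protocol on independent records. Given $\Pi$, the records remain independent. The posterior of record $j$ is within $L^1$-distance $e_j(\Pi)$ of a tilt of its prior, where $\mathbb Ee_j^2\le49e^\varepsilon\delta$.*

*Proof.* See Appendix B.5. ∎

**Lemma A.4.** *Let $\Lambda(u)=(1+\sigma^2\min\{1,\pi^2\gamma^2u^2\})^{-1/2}$. For each $u>0$ there is a symmetric law $\mu_u$ on $[-1,1]$, with characteristic function $\varphi_u\ge0$, such that:*

1. *$\varphi_u(s-u)\ge\varphi_u(s+u)$ for all $s\ge0$.*
2. *Every tilt of $\mu_u$ satisfies $|\mathbb Ee^{\mathrm iuX}|\le\Lambda(u)$.*
3. *For $s\ge u$, we have $\varphi_u(s)\le1/2$ if $u\ge2\pi$, and $\varphi_u(s)\le\Lambda(u)$ if $u<2\pi$.*

*Proof.* See Appendix B.6. ∎

We will hide an oscillation inside many neighborhoods. Property 2 makes it hard to detect. Property 1 prevents overlapping neighborhoods from cancelling its first-order effect on the gradient.

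**Main proof of Theorem 4.2.** In this proof let $z_k=\sum_jA_{kj}x_j$. Let $\bar y_k=\frac12$ if $y_k=1$, and $\bar y_k=-\frac12$ otherwise. Then
$$F'(w)=\frac1N\sum_kr_k\big(g(z_k+r_kw)-\bar y_k\big)+w.$$
We have $1\le F''\le1+\rho^2/4$ and $F(0)\le\log2+\rho B$. So Assumptions 2–4 hold with $h_0(w)=(w,0)$. It suffices to lower bound the risk averaged over a prior on data sets.

**Step 0: the risk is $\gtrsim1/N$.** Take $x=0$ and independent uniform labels. By privacy, any guess of $y_k$ errs with probability at least $(1-1/N)/(1+e^\varepsilon)$. The posterior variance of $\bar y_k$ is at least half the posterior error probability of the best guess. By conditional independence,
$$\mathbb E|F'(\widehat w)|^2\ge\frac1{N^2}\sum_kr_k^2\,\mathbb E\operatorname{Var}(\bar y_k\mid\Pi)\gtrsim\frac1N.$$

Now fix $t\ge0$ and $n\in[N]$, and put $V=V_{(n)}(\gamma Bt)$. We must show that the risk is
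$$\gtrsim e^{-2t}\,n\min\{n,V\}/N^2.\tag{10}$$
By Step 0, we may assume $t\le\log N$ and $V\ge8$.

**Step 1: the priors.** Set
$$\omega_0=1+t/\pi,\qquad u_{kj}=\omega_0BA_{kj},\qquad L=\rho\omega_0^2B^2,\qquad S_k=\{j:A_{kj}\ge1/L\}.$$
Then $|S_k|\le\rho L$, each client lies in at most $\rho L$ of these sets, and
$$\sum_{j\notin S_k}u_{kj}^2\le\omega_0^2B^2\rho/L=1.\tag{11}$$
Since $\pi^2\gamma^2\sigma^2\le1/360$, inequality (11) gives $\prod_{j\notin S_k}\Lambda(u_{kj})^{-2}\le2$. Also $\prod_j\Lambda(u_{kj})^{-2}\ge V_k(\gamma Bt)$. Each of the $n$ nodes with the largest $V_k(\gamma Bt)$ therefore satisfies
$$\Lambda_k:=\prod_{j\in S_k}\Lambda(u_{kj})\le\sqrt{2/V}\le\tfrac12.$$
Among these nodes, greedily choose a set $K$ whose sets $S_k$ are pairwise disjoint. We have $n/(\rho L)^2\le|K|\le n$.

Under $\mathbb P_0$, the features are independent, with $x_j/B\sim\mu_{u_{kj}}$ for $j\in S_k$ and $k\in K$. All other features are zero. Put $\zeta_k=\sum_{j\in S_k}A_{kj}x_j$. For $|\beta|\le1$, define
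$$\frac{d\mathbb P_\beta}{d\mathbb P_0}=\prod_{k\in K}(1+\beta\sin\omega_0\zeta_k).$$
By symmetry this is a probability law, and the groups $(x_j)_{j\in S_k}$ remain independent under it.

Fix deterministic labels with $|\sum_kr_k\bar y_k|\le\rho$, by choosing their signs greedily. Then
$$|F'(0)-H|\le\rho/N,\qquad\text{where }H=\frac1N\sum_lr_l\,g(z_l).\tag{12}$$

**Step 2: the transcript hides $\beta$.** Let $\mathbb Q_\beta$ be the law of $\Pi$ under $\mathbb P_\beta$, and let $\chi_k=\mathbb E_0[\sin\omega_0\zeta_k\mid\Pi]$. By conditional independence,
$$\frac{d\mathbb Q_\beta}{d\mathbb Q_0}=\prod_{k\in K}(1+\beta\chi_k),\qquad\mathbb E_0\chi_k=0.$$
Lemmas A.3 and A.4(2) give
$$|\chi_k|\le\prod_{j\in S_k}\big|\mathbb E_0[e^{\mathrm i\omega_0A_{kj}x_j}\mid\Pi]\big|\le\Lambda_k+\sum_{j\in S_k}e_j,$$
because all factors have modulus at most 1. With $\delta=1/N$, it follows that
$$\sum_{k\in K}\mathbb E_0\chi_k^2\le\Sigma:=4n/V+98e^\varepsilon\rho L.$$

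Put $\beta_0=\min\{1/(2\rho B),(32\Sigma)^{-1/2}\}$, so that $\beta_0^2\gtrsim\min\{1,V/n\}$. We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_\beta)\le\beta^2\Sigma\le1/32$ for $|\beta|\le\beta_0$. Pinsker's inequality and the triangle inequality yield
$$\mathrm{TV}(\mathbb Q_\beta,\mathbb Q_{-\beta})\le\tfrac14.\tag{13}$$

**Step 3: the first-order effect on the gradient.** The function $Q(\beta)=\mathbb E_\beta H$ is a polynomial. It is odd, by the symmetry $x\mapsto-x$, and
$$Q'(0)=\frac1N\sum_{k\in K}\sum_lr_l\,\mathbb E_0[g(z_l)\sin\omega_0\zeta_k].$$
Let $\varphi_j\ge0$ be the characteristic function of $x_j/B$ under $\mathbb P_0$. For $\omega\ge0$, put $s_j=\omega BA_{lj}$. Then
$$\mathbb E_0[\sin\omega z_l\,\sin\omega_0\zeta_k]=\frac12\prod_{j\notin S_k}\varphi_j(s_j)\Big[\prod_{j\in S_k}\varphi_j(s_j-u_{kj})-\prod_{j\in S_k}\varphi_j(s_j+u_{kj})\Big].\tag{14}$$
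This is nonnegative by Lemma A.4(1). By (7), we may therefore keep only $l=k$ and $\omega\in[\omega_0-\frac1{2\rho B},\omega_0]$. In this range:

- The product over $j\notin S_k$ is at least $1-\frac12\sum_{j\notin S_k}u_{kj}^2\ge\frac12$, by (11).
- The first product in the bracket equals $\mathbb E_0\cos((\omega-\omega_0)\zeta_k)\ge\frac78$.
- The second product is at most $\frac12$, by Lemma A.4(3) and $\Lambda_k\le\frac12$.

So (14) is at least $3/32$ there. Since $1/\sinh\pi\omega\ge2e^{-\pi\omega_0}$ on this range,
$$Q'(0)\ge\frac{3|K|\,e^{-\pi\omega_0}}{32\rho^2BN}\gtrsim\frac nNe^{-t}.\tag{15}$$

**Step 4: higher-order terms.** Extend $\mathbb E_\beta$ to complex $\beta$ through the density formula. Then $\mathbb E_\beta e^{\pm\mathrm i\omega z_l}=\prod_{k\in K}(a_k+\beta b_k)$, where $|a_k|\le1$. Because $\mathbb E_0\sin\omega_0\zeta_k=0$,
$$|b_k|=\Big|\mathbb E_0\Big[\big(e^{\pm\mathrm i\omega\sum_{j\in S_k}A_{lj}x_j}-1\big)\sin\omega_0\zeta_k\Big]\Big|\le\omega B\sum_{j\in S_k}A_{lj}.$$
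For $|\beta|\le1/(\rho B)$, the product thus differs from its value at $\beta=0$ by at most $e^\omega-1\le2\sinh\omega$. Using (7) and $\mathbb E_0\sin\omega z_l=0$,
$$|Q(\beta)|\le\rho\int_0^\infty\frac{2\sinh\omega}{\sinh\pi\omega}d\omega\le2\rho\int_0^\infty e^{-(\pi-1)\omega}d\omega\le\rho.$$

By Cauchy's estimates, the Taylor polynomial of $Q$ of degree $m_0=\lceil\log_2N\rceil$ approximates $Q$ within $\rho/N$ on $[-\beta_0,\beta_0]$. Apply Bernstein's inequality to this odd polynomial. We obtain a real $\beta$ with $|\beta|\le\beta_0$ and
$$Q(\beta)\ge\Delta-\rho/N,\qquad\Delta:=\beta_0Q'(0)/m_0.$$
By (15) and the bound on $\beta_0$, we have $\Delta^2\gtrsim e^{-2t}n\min\{n,V\}/N^2$.

**Step 5: from testing to training.** Changing the features in $S_k$ changes $H$ by at most $\rho^2B|S_k|/N$. By Efron–Stein, there is $v\lesssim1/N$ with $\operatorname{Var}_{\pm\beta}H\le v$ and $(8\rho/N)^2\le v$. If $\Delta^2\le128v$, then Step 0 already gives (10).

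Otherwise, Chebyshev's inequality and (12) give
$$\mathbb P_\beta\big(F'(0)\ge\Delta/2\big)\ge\tfrac78,\qquad\mathbb P_{-\beta}\big(F'(0)\le-\Delta/2\big)\ge\tfrac78.$$
By (13), either $\mathbb Q_\beta(\widehat w\ge0)\ge\frac38$ or $\mathbb Q_{-\beta}(\widehat w<0)\ge\frac38$. Since $F'$ is increasing, under the corresponding prior we have $|F'(\widehat w)|\ge\Delta/2$ with probability at least $\frac14$. The risk is then at least $\Delta^2/16$, which proves (10). Taking the supremum over $t$ and $n$ completes the proof. ∎

### A.4 Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** We have $V_k(b)\le(1+\sigma^2)^{r_k}$, with equality for $b\ge1$. So the displayed maximum bounds $\mathcal E(3B)$ from above. Taking $t=1/(\gamma B)$ shows that $\mathcal E(\gamma B)$ is at least $e^{-2/\gamma}$ times that maximum. Now apply Corollary 4.3. For equal row sums, the maximum is attained at $n=N$. ∎

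**Corollary 5.2.** (1) Since $\min\{1,x^2\}\le x$ and rows sum to 1, we have $V_k(b)\le e^{\sigma^2b}$. Hence
$$\mathcal E(3B)\le\sup_{t\ge0}e^{-2t}\min\{1,e^{3\sigma^2Bt}/N\}=N^{-\min\{1,\,2/(3\sigma^2B)\}},$$
and (8) gives the claim.

(2) Each row has at least $D$ entries of size at least $\alpha_1/D$. For $t=D/(\alpha_1\gamma B)$, every node thus has $V_k(\gamma Bt)\ge(1+\sigma^2)^D\ge N$. Taking $n=N$ gives $\mathcal E(\gamma B)\ge e^{-2t}$. By (8), for large $N$ we have $D\le2D^*\le4e^{2\varepsilon/3}\log N$. The claim follows from $\gamma\ge1/360$ and $\mathcal E\ge1/N$.

(3) A row has at most $D^M$ nonzero entries, so $V_k\le N^{o(1)}$ in the first case. In the second case, off-diagonal entries are at most $1/D$. For $t\le\frac12\log N$, this gives
$$V_k(3Bt)\le(1+\sigma^2)e^{9\sigma^2B^2t^2/D}\le(1+\sigma^2)e^{2t}.$$
Larger $t$ contribute at most $1/N$ to (4). In both cases $\mathcal E(3B)\le N^{-1+o(1)}$, while $\mathcal E(\gamma B)\ge1/N$. ∎

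## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 3.1

The density of $\phi$ takes two values that do not depend on $\theta$. Their ratio is
$$1+\frac{p/(2a)}{(1-p)/(2\pi)}=1+\frac\pi{\sigma-a}=e^\varepsilon,$$
which proves privacy.

If $v=u<1$, then $|\theta/v|+a<\pi$, so the arc does not wrap around. If $v=1$, wrapping does not affect $e^{\mathrm i\phi}$. In either case,
$$\mathbb Ee^{\mathrm iv\phi}=p\operatorname{sinc}(av)\,e^{\mathrm i\theta}+(1-p)\operatorname{sinc}(\pi v),$$
so $\mathbb EZ=e^{\mathrm i\theta}$. The denominator of $Z$ is at least $p\operatorname{sinc}a=\lambda$.

If $v=1$, then $|Z|=1/\lambda$ and $\operatorname{Var}Z=\sigma^2$. Otherwise,
$$\operatorname{Var}Z\le\frac{u^2}{\lambda^2}\,\mathbb E(\phi-\theta/u)^2\le\frac{u^2}{\lambda^2}\Big[\frac{a^2}3+(1-p)\Big(\frac{\pi^2}3+1\Big)\Big].$$
We have $a\le\frac\pi2\sin a$ and $1-p=1-a\cot a\le\sin^2a$. So the bracket is at most $6\sin^2a$, and $\operatorname{Var}Z\le6\sigma^2u^2$.

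Finally, $v\le\sqrt6\,u$ gives $|Z-1|\le|Z-\mathbb EZ|+u\le2\pi v/\lambda+u\le17u/\lambda$. ∎

### B.2 Proof of Lemma 3.2

Let $\psi$ be the convolution of $\mathbf 1_{[-R,R]}$ with the standard Gaussian density. It is entire, has integral $2R$, and satisfies $|\psi(x+\mathrm ib)|\le e^{b^2/2}\psi(x)$. For $|x|\le\rho B$, the Gaussian tail bound gives $0\le1-\psi(x)\le2/N$. Put
$$f(\zeta)=\nabla_z\ell(y,z^0+\zeta)\prod_{l=1}^c\psi(\zeta_l),\qquad\hat g(\omega)=(2\pi)^{-c}\int f(\zeta)e^{-\mathrm i\langle\omega,\zeta\rangle}d\zeta.$$

If all $|\operatorname{Im}z_l|\le1$, then $\operatorname{Re}\sum_le^{z_l}\ge\frac12\sum_l|e^{z_l}|$. So $\nabla_z\ell$ is analytic near this region, and its entries are bounded by 3 on it. Shifting the $l$-th contour to $\operatorname{Im}\zeta_l=-\operatorname{sign}\omega_l$ gives
$$\|\hat g(\omega)\|_\infty\le3\Big(\frac{2R\sqrt e}{2\pi}\Big)^ce^{-\|\omega\|_1}\le3R^ce^{-\|\omega\|_1}.$$
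Fourier inversion recovers $f$, and the integral outside $\mathbb B$ is $\lesssim1/N$. On the stated cube, $f$ differs from $\nabla_z\ell(y,z^0+\cdot)$ by $\lesssim1/N$. ∎

### B.3 Proof of Lemma A.1

Let $G'$ be the estimator defined with muting but without the cap $m$. Then $\|\widehat G\|\le\|G'\|$.

**Part 1.** Condition on $k,j,\omega$. Let $I_l$ indicate that $l$ is invited, and put $X_l=1+I_l(Z_l-1)/p_l$, with $X_l=1$ if $p_l=0$. The $X_l$ are independent, have means $e^{\mathrm i\theta_l}$, and satisfy $\mathbb E|X_l|^2=1+\operatorname{Var}X_l$.

If $p_l=1$, Lemma 3.1 gives $\operatorname{Var}X_l\le\sigma^2\min\{1,9u_l^2\}$. If $0<p_l<1$, then
$$\operatorname{Var}X_l\le\frac{\mathbb E|Z_l-1|^2}{p_l}\le\frac{(1+6\sigma^2)u_l^2}{\kappa A_{kl}}\le\frac{A_{kl}}\rho.$$
Therefore $\mathbb E|\prod_lX_l|^2\le eV_k(3Bt)$.

An unmuted node of rank $n$ has $V_{(n)}(3Bt)\le n$. By (4), it satisfies $e^{-2t}V_{(n)}(3Bt)\le N^2\mathcal E/n$. Since $\|Y\|\lesssim e^{-t}$, averaging over $k$ gives
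$$\mathbb E\|G'\|^2\lesssim\frac1N\sum_{n=1}^N\frac{N^2\mathcal E}n\lesssim N\mathcal E.$$

**Part 2.** By independence and (5),
$$\mathbb EG'=\operatorname{Re}\frac1N\sum_{k,j}A_{kj}J_j^\top\int_{\mathbb B}\mathbf 1\{k\text{ unmuted}\}\,\hat g_k(\omega)\,e^{\mathrm i\langle\omega,\sum_lA_{kl}h_l\rangle}d\omega.$$
Without the indicator, this is within $\lesssim1/N$ of $\nabla F_0(W)$, by Lemma 3.2.

At frequency $t$, the muted nodes are those of ranks $1,\dots,n^*$ for some $n^*\ge0$. If $n^*\ge1$, then $V_{(n^*)}(3Bt)>n^*$, so (4) gives $e^{-t}n^*/N\le\sqrt{\mathcal E}$. Muting thus adds bias $\lesssim\sqrt{\mathcal E}$.

Given $k,j,\omega$, the expected number of invitations is at most $\kappa\rho=m/6$. By the Chernoff bound, the cap is exceeded with probability at most $2^{-m}\le N^{-2}$. By Cauchy–Schwarz and Part 1, the cap adds bias $\lesssim\sqrt{\mathcal E/N}$.

**Part 3.** Given $\tau$, the mean of an invited client's factor satisfies
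$$\Big|1+\frac{e^{\mathrm i\theta_l}-1}{p_l}\Big|^2=1+\frac{2(1-\cos\theta_l)(1-p_l)}{p_l^2}\le1+\frac{B^2\log^2N}{\kappa^2}.$$
A non-void task has at most $m$ such factors, and $mB^2\log^2N/\kappa^2\le6$. Hence $\|G_\tau(W)\|\lesssim1$.

By Lemma 3.1, each realized factor has modulus at most $1+17\rho B\log N/\lambda$. Since $m\lesssim1$, we get $\log(1+\|\widehat G\|)\lesssim1$.

Finally, a fixed client $l$ participates in a random task with probability at most
$$\frac1N\sum_k\Big(\mathbf 1\{k=l\}+\frac{A_{kl}}{r_k}+\kappa A_{kl}\Big)\le\frac{1+\rho^2+\kappa\rho}N.$$
A union bound over the at most $m+2$ members of $S(\tau)$ gives $q(\tau)\le\bar q$. ∎

### B.4 Proof of Lemma A.2

Since $s\le1/\bar q$ and $\bar q\le1/2$, we have $w_s\le(1-\bar q)^{-1/\bar q}\le4$.

Let $w_s(\tau)$ be the weight that a task $\tau$ would receive at step $s$. Define
$$M_s(W)=\mathbb E_\tau[w_s(\tau)G_\tau(W)],$$
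where only $\tau$ is averaged. Then $\mathbb E[w_s\widehat G_s\mid\mathcal F_s]=M_s(\widetilde W_s)$.

For fixed $W$, $M_s(W)$ is a function of the independent tasks $\tau_0,\dots,\tau_{s-1}$. A fixed task $\tau$ avoids all of them with probability $(1-q(\tau))^s$. Therefore $\mathbb EM_s(W)=\bar G(W)$.

Replacing one earlier task changes $w_s(\tau)$ only when $S(\tau)$ meets the old or the new participant set. This event has $\tau$-probability at most $2\bar q$. So $M_s(W)$ changes by at most $8\bar q\sup_\tau\|G_\tau(W)\|\lesssim1/N$. By McDiarmid's inequality and $s\le N$, each coordinate of $M_s(W)-\bar G(W)$ is sub-Gaussian with variance proxy $\lesssim1/N$.

Because $\eta\nu\le1$, we have $\|W_s\|\le4T\sup\|\widehat G\|$. By Lemma A.1(3), $\widetilde W_s$ lies in a deterministic finite set $\mathcal W\subset N^{-1}\mathbb Z^d$ with $\log|\mathcal W|\lesssim1$. The sub-Gaussian maximal inequality gives
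$$\mathbb E\max_{W\in\mathcal W}\|M_s(W)-\bar G(W)\|^2\lesssim\frac{d\log(2|\mathcal W|)}N\lesssim\frac1N.\qquad∎$$

### B.5 Proof of Lemma A.3

Conditional independence follows from (1). Fix $j$, and let $f$ be the posterior density of record $j$ with respect to its prior $\mu$. For independent $X,X'\sim\mu$, put
$$\delta_\Pi=\mathbb E_{X,X'}\big(f(X)-e^\varepsilon f(X')\big)_+\le1.$$
Let $p(\cdot\mid x)$ be the transcript density given $\xi_j=x$, averaged over the other records. Privacy gives $\int(p(\cdot\mid x)-e^\varepsilon p(\cdot\mid x'))_+\le\delta$. By Bayes' rule and Fubini's theorem, $\mathbb E\delta_\Pi\le\delta$.

For $s\ge0$, let $U(s)=\mu(f>s)$ and $L(s)=\mu(e^\varepsilon f\le s)$. Then $\delta_\Pi=\int_0^\infty UL$. Put $s_0=\inf\{s\ge0:U(s)\le L(s)\}$, and let $\bar f$ be $f$ clipped to $[e^{-\varepsilon}s_0,s_0]$. Since $U$ is nonincreasing and $L$ is nondecreasing,
$$\|f-\bar f\|_{L^1(\mu)}\le\int_0^{s_0}L+\int_{s_0}^\infty U=\int_0^\infty\min\{U,L\}.$$

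On $[0,2e^\varepsilon]$, use $\min\{U,L\}\le\sqrt{UL}$ and Cauchy–Schwarz. Beyond $2e^\varepsilon$, Markov's inequality gives $L\ge\frac12$, so $\min\{U,L\}\le2UL$. The integral is therefore at most
$$\sqrt{2e^\varepsilon\delta_\Pi}+2\delta_\Pi\le\tfrac72\sqrt{e^\varepsilon\delta_\Pi}.$$
Normalizing $\bar f$ produces a tilt and at most doubles the distance. If $\bar f=0$, the same bound holds with $\mu$ itself as the tilt. So we may take $e_j=7\sqrt{e^\varepsilon\delta_\Pi}$. ∎

### B.6 Proof of Lemma A.4

**The case $u\ge2\pi$.** Let $X=\frac\pi u(U_1+U_2)$, where $U_1,U_2$ are independent and uniform on $[-1,1]$. Then $\varphi_u(s)=\operatorname{sinc}^2(\pi s/u)$, which is at most $1/\pi^2$ for $s\ge u$. This proves (3). Property (1) follows from
$$\varphi_u(s\mp u)=\frac{\sin^2(\pi s/u)}{(\pi s/u\mp\pi)^2}.$$

The angle $uX$ is uniform modulo $2\pi$. Under a tilt, its density $f$ on the circle takes values in some interval $[b,e^\varepsilon b]$. Rotate the circle so that $\int e^{\mathrm i\phi}f\,d\phi$ is real and nonnegative. Then
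$$\begin{aligned}\int(\cos\phi-\lambda)f\,d\phi&\le b\Big[\int(\cos\phi-\lambda)\,d\phi+(e^\varepsilon-1)\int(\cos\phi-\lambda)_+\,d\phi\Big]\\&=2b\lambda\big[-\pi+(e^\varepsilon-1)(\sigma-a)\big]=0,\end{aligned}$$
by (2). Thus $|\mathbb Ee^{\mathrm iuX}|\le\lambda\le\Lambda(u)$, which proves (2).

**The case $u<2\pi$.** Let $\mu_u$ have density $\frac32(1-|x|)^2$ on $[-1,1]$. For $s>0$,
$$\varphi_u(s)=\frac{6(s-\sin s)}{s^3}\ge0,\qquad\varphi_u'(s)=-\frac{6(2+\cos s)}{s^4}\Big(s-\frac{3\sin s}{2+\cos s}\Big).$$
The last bracket vanishes at 0 and has derivative $\big(\frac{1-\cos s}{2+\cos s}\big)^2\ge0$. So $\varphi_u$ is even and nonincreasing on $[0,\infty)$, which proves (1). Monotonicity also reduces (3) to (2), because $\mu_u$ is a tilt of itself.

For (2), first consider any $X\in[-1,1]$ with density at most $M$, so that $M\ge\frac12$. Fix an angle $\theta$ and put $b=u/(8M)\le\pi/2$. The range of $ux-\theta$ has length less than $4\pi$. Hence the set of $x$ with $\operatorname{dist}(ux-\theta,2\pi\mathbb Z)\le b$ has length at most $4b/u$, and probability at most $\frac12$. It follows that
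$$\mathbb E[1-\cos(uX-\theta)]\ge\frac{1-\cos b}2\ge\frac{b^2}5=\frac{u^2}{320M^2}.\tag{16}$$

A tilt has density $f/C$ with respect to $\mu_u$, where $1\le f\le e^\varepsilon$ and $C=\int f\,d\mu_u$. We bound its expectation of $1-\cos(uX-\theta)$ in two ways.

- The tilt dominates $\mu_u/C$. Applying (16) to $\mu_u$ gives the lower bound $u^2/(720C)$.
- The tilt has Lebesgue density at most $3e^\varepsilon/(2C)$. Applying (16) to it gives the lower bound $u^2C^2e^{-2\varepsilon}/720$.

The geometric mean of these bounds, with weights $\frac23$ and $\frac13$, is $e^{-2\varepsilon/3}u^2/720$. Choosing $\theta=\arg\mathbb Ee^{\mathrm iuX}$, we conclude that
$$|\mathbb Ee^{\mathrm iuX}|\le1-\frac{e^{-2\varepsilon/3}u^2}{720}\le\Big(1+\frac{e^{-2\varepsilon/3}u^2}{360}\Big)^{-1/2}\le\Lambda(u).$$
The last step uses $\pi^2\gamma^2\sigma^2\le e^{-2\varepsilon/3}/360$. ∎
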